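# Lot Sizing with Constant Demand: Hardness of Approximation, and an Approximation Scheme for Networks of Bounded Treewidth

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Separable convex minimization under chain constraints arises in production planning as a relaxation of multistage lot sizing with constant demand. Roundy showed that rounding relaxations of this kind gives policies within about 2% of optimal on every acyclic network. We ask whether the remaining error can be removed in polynomial time, and show that in general it cannot. There is a constant ε₀ > 0 such that it is NP-hard to approximate the optimal long-run average cost, taken over all policies, within a factor 1 + ε₀. This holds already for two-level networks in which every component is used by two products. Our ε₀ is far smaller than 2%. In contrast, we give a polynomial-time approximation scheme, again with respect to all policies, for networks of bounded treewidth. These include all serial, assembly and distribution systems. For two-level networks we also give a randomized algorithm whose ratio is within any fixed ε of the best possible, assuming the Unique Games Conjecture and P ≠ NP. Finally, we show that finding an exactly optimal stationary nested policy is NP-hard even on a chain.

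## 1. INTRODUCTION

We begin with the following separable convex problem, in which all $K_j$ and $g_j$ are positive rationals and the variables are positive reals:

$$\text{Minimize } \sum_{j=0}^{n} \left(K_j/T_j+g_jT_j\right) \tag{1a}$$

subject to

$$T_j/T_{j-1}\in\{1,2,3,\dots\}\quad\text{for } j=1,\dots,n. \tag{1b}$$

Problem (1) asks for the best *stationary nested policy* of a serial production system. Stage $j$ orders once every $T_j$ time units, and stage $j-1$ orders whenever stage $j$ does (Crowston, Wagner, and Williams [1973], Schwarz and Schrage [1975]). If we weaken (1b) to the chain constraints $T_0\le T_1\le\dots\le T_n$, we obtain a generalized isotonic regression problem. Ahuja and Orlin [2001] find an integer optimum of any such problem, over a range of length $U$, in $O(n\log U)$ time, and lot sizing is the first application they cite.

In that application the isotonic problem is a means to an end. What is wanted is a cheapest policy for a network of items, with no restriction on the order times. We call this the *lot-sizing problem* and define it in Section 2. Maxwell and Muckstadt [1985] and Roundy [1985, 1986] round the solution of an isotonic relaxation to powers of two. Roundy proved that the result costs at most $1/(\sqrt2\ln 2)<1.0202$ times as much as any policy. Federgruen, Queyranne, and Zheng [1992] extended the guarantee to submodular joint setup costs.

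The complexity of doing better has been studied mainly for the joint replenishment problem, in which all items share a single setup cost. Schulz and Telha [2011] and Cohen-Hillel and Yedidsion [2018] proved hardness of exact optimization over equally spaced orders. Approximation schemes are due to Nonner and Sviridenko [2013] for a finite horizon and to Segev [2023, 2025] in continuous time. Other hardness results rely on demands that vary with time (Arkin, Joneja, and Roundy [1989], Nonner and Souza [2009]). For constant demand, we know of no earlier hardness of approximation result, and of no approximation scheme for distribution systems.

In this paper, we prove the following results.

- Problem (1) is NP-hard (Theorem 1).
- The lot-sizing problem has no polynomial-time approximation scheme unless P = NP, even on two-level networks (Theorem 2). This is our main result.
- It has such a scheme on networks of bounded treewidth (Theorem 3). For one warehouse and $n$ retailers, the scheme takes $O(n\log n)$ operations for any fixed accuracy (Theorem 4).
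- On two-level networks, one explicit randomized algorithm comes arbitrarily close to the best polynomial-time ratio, assuming the Unique Games Conjecture and P ≠ NP (Theorem 5).

Theorem 1 concerns stationary nested policies only; the others concern all policies. We do not determine the numerical value of the best ratio. The constant in Theorem 2 is very small, and the dependence of our algorithms on the accuracy makes them of theoretical interest only.

## 2. PRELIMINARIES

**Networks and Routes:**

A network is an acyclic directed graph whose $n$ nodes are items. An arc $(i,j)$ means that each unit of $j$ requires $a_{ij}>0$ units of $i$. Item $j$ has an external demand rate $d_j\ge0$, a setup cost $K_j$ per order, and an echelon holding cost rate $h_j\ge0$. Orders are filled instantly, there is no initial stock, and shortages are not allowed.

A *route* is a directed path $\rho=(j_1,\dots,j_k)$ with $k\ge1$. Its *flow* $\lambda_\rho$ is $d_{j_k}$ times the product of the $a_{ij}$ on its arcs. Its *weight* is $w_\rho=h_{j_1}\lambda_\rho$. A network is *two-level* if its nodes are divided into *components* and *products* and every arc goes from a component to a product. Treewidth refers to the underlying undirected graph.

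**Assumption 1.** All data are rational, each $K_j$ is positive, and each node lies on a route of positive weight.

**Policies:**

A policy specifies, for each item $j$, a locally finite set $S_j\subset[0,\infty)$ of order times containing 0. Let $\pi_j(t)$ be the last order time of $j$ at or before $t$, and let

$$\pi_\rho=\pi_{j_1}\circ\dots\circ\pi_{j_k}.$$

Each $\pi_j$ is nondecreasing and satisfies $\pi_j(t)\le t$. Hence omitting maps from this composition can only increase it.

Consider a unit of $j_1$ that travels along $\rho$ to meet demand at time $t$. It belongs to the echelon stock of $j_1$ from the time it is ordered until $t$. It must be ordered by time $\pi_\rho(t)$, and ordering every unit at this latest time is feasible. With the best order quantities, the long-run average cost of the policy is therefore

$$\limsup_{\tau\to\infty}\frac1\tau\left[\sum_jK_j\,|S_j\cap[0,\tau)|+\sum_\rho w_\rho\int_0^\tau\big(t-\pi_\rho(t)\big)\,dt\right].\tag{2}$$

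The use of routes is due to Roundy [1986]. We write OPT for the infimum of (2) over all policies.

**Cyclic Policies:**

A policy is *cyclic* if all its sets repeat with a common period $\tau$. Repeating the part of any policy that lies in $[0,\tau)$ gives a cyclic policy whose cost is the finite average in (2). Thus OPT is also the infimum over cyclic policies. This shows as well that charging holding costs as they accrue, instead of at the time of demand, does not change OPT.

We extend cyclic policies periodically to negative times. The *rate* of a periodic set is its number of points per unit time. A *gap* of $j$ is an interval between consecutive orders of $j$. Probabilities and expectations refer to a time $t$ chosen uniformly from one period. The cost of a cyclic policy is

$$\sum_jK_j\,\mathrm{rate}(S_j)+\sum_\rho w_\rho\,E[t-\pi_\rho(t)].$$

If $q$ runs over the gap lengths of $j$ in one period, then $E[t-\pi_j(t)]=\sum q^2/(2\tau)$.

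**The Isotonic Lower Bound:**

Roundy's relaxation minimizes

$$R(T)=\sum_jK_j/T_j+\tfrac12\sum_\rho w_\rho\max_{j\in\rho}T_j .$$

For a serial system, this is equivalent to minimizing (1a) under chain constraints. We need only a weak form of the known facts about $R$.

**Lemma 1.** *A vector $T$ with $R(T)\le2\,\mathrm{OPT}$ can be found in polynomial time.*

**Proof:** Given a cyclic policy, put $T_j=1/\mathrm{rate}(S_j)$. For each $j\in\rho$, the Cauchy–Schwarz inequality gives $E[t-\pi_\rho(t)]\ge E[t-\pi_j(t)]\ge T_j/2$. Hence $\min R\le\mathrm{OPT}$.

The total weight of the routes inside any set of nodes can be computed in one pass in reverse topological order. So $R$ can be evaluated in polynomial time after sorting the $T_j$. A minimizer satisfies $K_j/R(\mathbf 1)\le T_j\le 2R(\mathbf 1)/w_\rho$, where $\rho$ is a route of positive weight through $j$. As a function of the variables $\ln T_j$, the function $\ln R$ is convex and 1-Lipschitz in the maximum norm. The ellipsoid method therefore minimizes it to within $\ln2$ in polynomial time (Grötschel, Lovász, and Schrijver [1988]). ■

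## 3. CHAINS WITH DIVISIBILITY CONSTRAINTS

We reduce Subset Sum to problem (1). Given positive integers $u_1,\dots,u_\ell$ and $u$, we must decide whether $\sum s_iu_i=u$ for some $s\in\{0,1\}^\ell$.

Let $M=2+u+\sum u_i$, and let $A=M^c$ for a sufficiently large integer constant $c$. In this section, $O^*(y)$ denotes a quantity whose absolute value is at most $y$ times a polynomial in $M$ that does not depend on $c$. Put $A_i=A+1+u_i$, $Q_0=1$, and $Q_i=AA_iQ_{i-1}$. The reduction rests on the identity

$$(A+s)(A_i-s)=AA_i+su_i\qquad\text{for } s\in\{0,1\}.\tag{3}$$

We create stages $0,\dots,2\ell$, with the following targets $\theta_j$ and weights $W_j$.

| Stage $j$ | $\theta_j$ | $W_j$ |
|---|---|---|
| $0$ | $1$ | $A^3$ |
| $2i-1$, for $1\le i\le \ell$ | $(A+\frac12)Q_{i-1}$ | $1$ |
| $2i$, for $1\le i<\ell$ | $Q_i$ | $A$ |
| $2\ell$ | $(1+u/A^2)Q_\ell$ | $A^3$ |

Set $K_j=W_j\theta_j$ and $g_j=W_j/\theta_j$. These numbers have polynomial length. With $x_j=\ln(T_j/\theta_j)$, the objective is $2\sum W_j$ plus the *excess* $\sum W_j(2\cosh x_j-2)$. We have $2\cosh x-2\ge x^2$ for all $x$, and $2\cosh x-2\le x^2+x^4$ for $|x|\le1$.

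**Lemma 2.** *A feasible solution with excess at most $(\ell+1)/(4A^2)$ exists if and only if the Subset Sum instance has a solution.*

**Proof:** Suppose that $s$ is a solution. Take $T_0=1$, $T_{2i-1}=(A+s_i)T_{2i-2}$, and $T_{2i}=(A_i-s_i)T_{2i-1}$. By (3),

$$\ln\frac{T_{2i}}{Q_iT_0}=A^{-2}\sum_{k\le i}s_ku_k+O^*(A^{-3}).\tag{4}$$

Thus $x_0=0$, $x_{2\ell}=O^*(A^{-3})$, and $x_j=O^*(A^{-2})$ at the other even stages. At the odd stages, $x_j=\pm1/(2A)+O^*(A^{-2})$. The excess is $\ell/(4A^2)+O^*(A^{-3})$, which is small enough.

Conversely, suppose that the excess is at most $(\ell+1)/(4A^2)$. Then $x_j$ is $O^*(A^{-1})$ at odd stages, $O^*(A^{-3/2})$ at even stages, and $O^*(A^{-5/2})$ at stages $0$ and $2\ell$. Write the integer $T_{2i-1}/T_{2i-2}$ as $A+s_i$. Then

$$s_i=\tfrac12+Ax_{2i-1}+O^*(A^{-1/2}),$$

and so $\sum(s_i-\frac12)^2\le(\ell+1)/4+O^*(A^{-1/2})$. If some $s_i$ were outside $\{0,1\}$, this sum would be at least $\ell/4+2$. Hence $s\in\{0,1\}^\ell$.

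Next, $T_{2i}/T_{2i-2}=AA_i(1+O^*(A^{-3/2}))$. It follows that the integer $T_{2i}/T_{2i-1}$ is within $O^*(A^{-1/2})$ of $A_i-s_i$, and so equals it. Thus (4) holds, and

$$\sum s_iu_i-u=A^2(x_{2\ell}-x_0)+O^*(A^{-1})=O^*(A^{-1/2}).$$

The left side is an integer, so it is zero. ■

We have proved the following theorem.

**Theorem 1.** *Problem (1), that of finding an optimal stationary nested policy for a serial system, is NP-hard when the number of stages is part of the input and the data are given in binary.*

## 4. HARDNESS OF APPROXIMATION FOR THE LOT-SIZING PROBLEM

We now allow all policies. We reduce from the *three-terminal cut problem*. Its input is a multigraph with $m$ edges, no loops or isolated vertices, and terminals $z_0,z_1,z_2$. Let $\mu$ be the least number of edges cut by a partition of the vertices into three parts with one terminal in each. The following result combines the reduction from Maximum Cut of Dahlhaus et al. [1994], which uses a gadget of constant size for each edge, with Arora et al. [1998].

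**Property 1.** *For some constant $0<\gamma\le1$, it is NP-hard, given such a multigraph and an integer $c\le m$, to distinguish $\mu\le c$ from $\mu\ge c+\gamma m$.*

With constant demand, no time is different from any other, so we cannot assign order times to the terminals. Instead we give them slightly different reorder intervals. Their orders then drift past one another and are almost always apart. Every other vertex can follow any one terminal at little cost, and an edge pays a second setup when its ends order at different times.

**The Construction:**

Define the constants

$$\kappa=1/\lceil72/\gamma\rceil,\qquad\delta=\kappa^4,\qquad\eta=\kappa^5,\qquad H=\kappa^{-6}.$$

For a nonterminal vertex $v$, let $\theta_v=1$ and $W_v=H\deg(v)$. For $v=z_i$, let $\theta_v=1+i\delta$ and $W_v=m/\delta^3$. In both cases, $W_v\ge H\deg(v)$ and $\theta_v<2$.

Each vertex $v$ becomes a product with

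$$d_v=1,\qquad K_v=W_v\theta_v,\qquad h_v=2W_v/\theta_v-H\deg(v)>0.$$

Each edge $e$ becomes a component with $d_e=0$, $K_e=1$, and $h_e=H$. Each end $v$ of $e$ uses one unit of it, that is, $a_{ev}=1$.

Fix a cyclic policy with period $\tau$. Write $o_v=\pi_v(t)$, and define

$$D_v=\frac1\tau\sum_q(q-\theta_v)^2,\qquad L_{ev}=E[o_v-\pi_e(o_v)],$$

where $q$ runs over the gap lengths of $v$ in one period. The route $(e,v)$ costs $H\,E[t-o_v]+HL_{ev}$. We charge the first of these terms to $v$. The total charged to $v$, including its setups and the route $(v)$, is then

$$\frac{W_v}{\tau}\sum_q\left(\theta_v+\frac{q^2}{\theta_v}\right)=2W_v+\frac{W_vD_v}{\theta_v}.$$

The policy therefore costs $Z_0+X$, where $Z_0=2\sum W_v$ and

$$X=\sum_e\mathrm{rate}(S_e)+\sum_v\frac{W_vD_v}{\theta_v}+H\sum_{(e,v)}L_{ev}.\tag{5}$$

**Lemma 3.** $\mathrm{OPT}\le Z_0+m+\mu+\kappa m.$

**Proof:** Take a minimum cut. Let every product in the part of $z_i$ order at the multiples of $1+i\delta$. Let each component order whenever one of its two products does. Then all $L_{ev}$ vanish. A component has rate at most 2 if its edge is cut and at most 1 otherwise. Terminals have $D_v=0$, and other vertices have $D_v\le4\delta^2$. So the middle sum in (5) is at most $8H\delta^2m=8\kappa^2m\le\kappa m$. ■

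**The Lower Bound:**

We will show that every cyclic policy has $X\ge m+\mu-35\kappa m$. Since $\mu\le m$, we may assume that $X\le2m$. Then (5) gives

$$\sum_v\deg(v)D_v\le\frac{4m}{H},\qquad\sum_{(e,v)}L_{ev}\le\frac{2m}{H},\qquad D_{z_i}\le4\delta^3.\tag{6}$$

Let $Y=Y(t)$ be the number of edges $uv$ with $|o_u-o_v|>\eta$. Call $t$ *separated* if the three times $o_{z_i}$ are pairwise more than $\delta/5$ apart.

**Lemma 4.** $X\ge m+E[Y]-14\kappa m.$

**Proof:** Call an edge $e$ *good* at time $t$ if both of its ends $v$ satisfy

$$t-o_v<1-\eta\qquad\text{and}\qquad o_v-\pi_e(o_v)\le\eta.$$

In a gap of length $q$, the first condition fails for a time $(q-1+\eta)^+$. We claim that

$$(q-1+\eta)^+\le8\delta q+(q-\theta_v)^2/\eta.$$

If $q\le\theta_v+\eta$, the left side is at most $4\delta$, and it vanishes unless $q>1/2$. If $q>\theta_v+\eta$, it is at most $3\delta+(q-\theta_v)\le3\delta q+(q-\theta_v)^2/\eta$. This proves the claim.

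The first condition therefore fails with probability at most $8\delta+D_v/\eta$. By Markov's inequality, the second fails with probability at most $L_{ev}/\eta$. By (6), the expected number of edges that are not good is at most

$$16\delta m+6m/(H\eta)\le7\kappa m.$$

If $e=uv$ is good, then both $\pi_e(o_u)$ and $\pi_e(o_v)$ lie in $(t-1,t]$. These two orders are distinct if $|o_u-o_v|>\eta$. So the number of component orders in $(t-1,t]$ is at least $m+Y$ minus twice the number of edges that are not good. Its expectation is $\sum_e\mathrm{rate}(S_e)\le X$. ■

**Lemma 5.** *If $t$ is separated, then $Y\ge\mu-20\kappa m$.*

**Proof:** We use the familiar device of cutting at a random radius. Choose $r$ uniformly from $[0,\delta/10]$. For $i=1,2$, let $V_i=\{v:|o_v-o_{z_i}|\le r\}$, and let $V_0$ contain the remaining vertices. Since $t$ is separated, this is a partition with $z_i\in V_i$. An edge with $|o_u-o_v|\le\eta$ is cut with probability at most $2\eta/(\delta/10)=20\kappa$. Hence $\mu\le Y+20\kappa m$. ■

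**Lemma 6.** *The time $t$ is separated with probability at least $1-\kappa$.*

**Proof:** Call a gap of a terminal $z$ *regular* if its length $q$ satisfies $|q-\theta_z|\le\delta/4$. An irregular gap satisfies

$$1\le16(q-\theta_z)^2/\delta^2\qquad\text{and}\qquad q\le2+|q-\theta_z|\le36(q-\theta_z)^2/\delta^2.$$

By (6), the irregular gaps of $z$ have rate at most $64\delta$ and cover at most a fraction $144\delta$ of the time.

Fix two terminals $z$ and $z'$. A *meeting* is a pair $(x,x')$ of order times of $z$ and $z'$ such that $|x-x'|\le\delta/5$ and each begins a regular gap. Regular gaps are longer than $1/2$. So two distinct meetings differ in both coordinates, and both coordinates order them in the same way.

Let $(x,x')$ and $(y,y')$ be consecutive meetings. Suppose that $[x,y)$ consists of $k$ gaps of $z$, that $[x',y')$ consists of $k'$ gaps of $z'$, and that all these gaps are regular. The lengths of the two intervals differ by at most $2\delta/5$. If $k=k'$, they would differ by at least $\delta/2$, because $|\theta_z-\theta_{z'}|\ge\delta$. Hence $k\ne k'$. Every regular gap has length between $1-\delta/4$ and $1+9\delta/4$. With $k_0=\min(k,k')$, we obtain

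$$(k_0+1)(1-\delta/4)-k_0(1+9\delta/4)\le2\delta/5.$$

This gives $k_0\ge2(1-\delta)/(5\delta)$, and so $y-x\ge1/(3\delta)$.

Thus consecutive meetings are either at least $1/(3\delta)$ apart or have an irregular gap between them. The rate of meetings is consequently at most $3\delta+128\delta=131\delta$.

Now suppose that $|o_z-o_{z'}|\le\delta/5$. Either $t$ lies in an irregular gap of $z$ or $z'$, or $(o_z,o_{z'})$ is a meeting. Each meeting accounts for a set of times $t$ of length at most 2. The probability of this event is therefore at most $288\delta+262\delta=550\delta$. There are three pairs of terminals, and $1650\delta\le\kappa$. ■

Lemmas 5 and 6 give $E[Y]\ge\mu-21\kappa m$. Together with Lemmas 3 and 4, this yields

$$\mu-35\kappa m\ \le\ \mathrm{OPT}-Z_0-m\ \le\ \mu+\kappa m.\tag{7}$$

If $\mu\le c$, then OPT is at most $Z_0+m+c+\kappa m$, a number that does not exceed $7m/\delta^3$. If $\mu\ge c+\gamma m$, then OPT exceeds this number by at least $(\gamma-36\kappa)m\ge\gamma m/2$. Taking $\varepsilon_0=\gamma\delta^3/15$ and using Property 1, we obtain our main theorem.

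**Theorem 2.** *There is a constant $\varepsilon_0>0$ such that it is NP-hard to approximate OPT within a factor $1+\varepsilon_0$. This holds for two-level networks in which every component is used by exactly two products and all positive demand rates and arc coefficients equal 1.*

In particular, unless P = NP, no polynomial-time algorithm outputs a $(1+\varepsilon_0)$-optimal policy together with its cost.

## 5. A SCALING APPROACH FOR NETWORKS OF BOUNDED TREEWIDTH

We first split an arbitrary network into independent problems, one for each time scale, each with a constant number of possible order times. The scales are chosen by the shifting technique of Hochbaum and Maass [1985]. Separating time scales is also central to the schemes for joint replenishment cited in Section 1.

**Bands:**

Let $P\ge2$ be an integer, and let $\Delta_b=\Delta_0P^b$ for integers $b$. Assign each node $j$ to a *band* $b(j)$, and put $b(\rho)=\max_{j\in\rho}b(j)$. Define

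$$\mathrm{Err}=\sum_j\frac{K_j}{\Delta_{b(j)+1}}+\sum_\rho w_\rho\Delta_{b(\rho)}.\tag{8}$$

In the *problem of band $b$*, each node $j$ of that band selects a set $S_j\subseteq\{0,\Delta_b,\dots,(P-1)\Delta_b\}$ containing 0. The objective is

$$Z_b=\sum_{b(j)=b}\frac{K_j|S_j|}{\Delta_{b+1}}+\sum_{b(\rho)=b}w_\rho\,E[t-\pi^b_\rho(t)].$$

Here $t$ is uniform on $[0,\Delta_{b+1})$, and $\pi_\rho^b$ composes the maps of only those nodes of $\rho$ that lie in band $b$. Let $Z_b^*$ be the minimum value.

**Lemma 7.** *For every assignment of nodes to bands:*

*(a) Given any solutions of the band problems, the policy that repeats each $S_j$ with period $\Delta_{b(j)+1}$ costs exactly $\sum_bZ_b$.*

*(b) $\sum_bZ_b^*\le\mathrm{OPT}+\mathrm{Err}$.*

**Proof:** Fix $b$, and let $f(t)=\Delta_b\lfloor t/\Delta_b\rfloor$.

(a) A node $j$ of a lower band orders at every multiple of $\Delta_b$, so $f\circ\pi_j=\pi_j\circ f=f$. A node $j$ of band $b$ orders only at such multiples, so $\pi_j=f\circ\pi_j\circ f$. A route with $b(\rho)=b$ contains a node of band $b$ and none of a higher band. The maps of its lower nodes are therefore absorbed, and $\pi_\rho=\pi_\rho^b$.

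(b) Take any policy. For each node $j$ of band $b$, let $S_j'$ consist of $f(S_j)$ and all nonnegative multiples of $\Delta_{b+1}$. If $x'\ge f(x)$, then $\pi_j'(x')\ge f(\pi_j(x))$. Induction along a route with $b(\rho)=b$ gives

$$(\pi')^b_\rho(t)\ \ge\ f(\pi^b_\rho(t))\ \ge\ \pi_\rho(t)-\Delta_b.$$

Let $\tau$ be a common multiple of all the $\Delta_{b(j)+1}$. On $[0,\tau)$, the set $S_j'$ has at most $\tau/\Delta_{b+1}$ more points than $S_j$. Each interval between consecutive multiples of $\Delta_{b+1}$ gives a feasible solution of the problem of band $b$. Average over these intervals and sum over $b$. We find that $\sum Z_b^*$ is at most Err plus the finite average in (2). Now let $\tau\to\infty$. ■

**Lemma 8.** *Let $P=2^p$. In time polynomial in $p$ and the input size, we can choose $\Delta_0$ and the bands so that $\mathrm{Err}\le8\,\mathrm{OPT}/p$.*

**Proof:** Take $T$ from Lemma 1. For each $\Delta_0\in\{1,2,4,\dots,2^{p-1}\}$, define $b(j)$ by $\Delta_{b(j)}\le T_j<\Delta_{b(j)+1}$. As $\Delta_0$ varies, $\Delta_{b(j)}$ takes distinct values that are powers of two and at most $T_j$. Their sum is at most $2T_j$. Similarly, the values of $1/\Delta_{b(j)+1}$ sum to at most $2/T_j$. The $p$ values of Err therefore sum to at most $4R(T)\le8\,\mathrm{OPT}$. Each can be computed as in Lemma 1, and we take the smallest. ■

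**Solving a Band Problem:**

A network of small treewidth can have exponentially many routes, and they can be long. We avoid listing them by recording, at each node, only the distribution of its order quantities over the $P$ possible times.

**Lemma 9.** *For fixed $P$ and treewidth $k$, a solution of the problem of band $b$ with*

$$Z_b\le Z_b^*+\sum_{b(\rho)=b}w_\rho\Delta_b$$

*can be found in polynomial time.*

**Proof:** Delete the nodes of higher bands. Call the nodes of band $b$ *active* and the others *passive*. A route *counts* if it contains an active node. Let $\lambda_j$ be the total flow of the counting routes that start at $j$. It is the flow of all remaining routes from $j$ minus that of the wholly passive ones, so it is computable in polynomial time. Nodes with $\lambda_j=0$ can be discarded, after setting $S_j=\{0\}$ if they are active.

For $s=0,\dots,P-1$, let $F_j(s)$ be the average of $\Pr[\pi_\rho^b(t)\le s\Delta_b]$ over the counting routes from $j$, weighted by flow. Expressing an expectation as a sum of tail probabilities, we obtain

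$$Z_b=\sum_{j\text{ active}}\frac{K_j|S_j|}{\Delta_{b+1}}+\Delta_b\sum_jh_j\lambda_j\left(\sum_{s=0}^{P-1}F_j(s)-\frac P2\right).\tag{9}$$

For each arc $(j,i)$, put $\beta_{ji}=a_{ji}\lambda_i/\lambda_j$, and let $\beta_j=1-\sum_i\beta_{ji}$. Thus $\beta_j\ge0$ is the share of the counting routes from $j$ whose only active node is $j$. Define

$$G_j(s)=\beta_j\,\frac{s+1}{P}+\sum_i\beta_{ji}F_i(s).\tag{10}$$

If $j$ is passive, then $F_j=G_j$. If $j$ is active, then $F_j(s)=G_j(s'-1)$, where $s'\Delta_b$ is the first element of $S_j\cup\{\Delta_{b+1}\}$ after $s\Delta_b$. Because the network is acyclic, these equations determine all $F_j$ from the sets $S_j$.

Now round each term of (10) up to a multiple of $1/(Pn^2)$, and call the resulting vectors $\tilde F_j$. Equation (10) is a convex combination of at most $n$ terms. The error at a node therefore exceeds the largest error at its successors by at most $1/(Pn)$. Hence

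$$F_j\le\tilde F_j\le F_j+1/P.$$

Using $\tilde F$ in (9) increases the objective by at most $\Delta_b\sum_jh_j\lambda_j=\sum_{b(\rho)=b}w_\rho\Delta_b$. So it suffices to minimize the rounded objective exactly.

We do this by dynamic programming on a tree decomposition (Bodlaender [1996]), processing each arc once, in a bag that contains both of its ends. For every node $j$ of the current bag, a state records $\tilde F_j$ and the sum of the rounded terms of (10) for the arcs out of $j$ already processed. When two branches join, their vectors $\tilde F_j$ must agree, and their partial sums are added. When $j$ leaves the bag for the last time, we try every $S_j$ if $j$ is active, check its equation, and add its terms of (9).

Every recorded number is a multiple of $1/(Pn^2)$ in $[0,2]$. Each bag thus has at most $(2Pn^2+1)^{2P(k+1)}$ states. ■

Figure 1 collects these steps.

```
algorithm band scaling;
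begin
  p := ⌈16/ε⌉ and P := 2^p;
  compute T with R(T) ≤ 2·OPT;                            (Lemma 1)
  choose Δ₀ and the bands so that Err ≤ 8·OPT/p;          (Lemma 8)
  for each nonempty band b do solve the problem of band b; (Lemma 9)
  for each node j do repeat S_j with period Δ_{b(j)+1};
end;
```

**Figure 1. The band scaling algorithm.**

By Lemmas 7 and 9, the resulting policy costs at most $\mathrm{OPT}+2\,\mathrm{Err}$. By Lemma 8, this is at most $(1+\varepsilon)\mathrm{OPT}$. The policy is described by one period and at most $P$ order times for each item, and (9) gives its exact cost.

**Theorem 3.** *For every fixed $k$ and $\varepsilon>0$, and every network of treewidth at most $k$ satisfying Assumption 1, the band scaling algorithm finds in polynomial time a policy of cost at most $(1+\varepsilon)\mathrm{OPT}$, together with its cost. The degree of the polynomial is $k\,2^{O(1/\varepsilon)}$.*

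## 6. SPECIAL CASES OF THE LOT-SIZING PROBLEM

**Joint Setup Costs:**

Suppose that there are only products, and that certain pairs of products incur a unit setup cost whenever at least one of the two orders. This is a submodular setup cost of the kind treated by Federgruen, Queyranne, and Zheng [1992]. In the construction of Section 4, give product $v$ the holding cost $2W_v/\theta_v$ and make each edge such a pair. The policies of this model are precisely the network policies with $S_{uv}=S_u\cup S_v$, and they have the same costs. The policy in Lemma 3 is of this form. Hence (7), and with it the hardness in Theorem 2, holds for this model too.

**One Warehouse and Many Retailers:**

Here a single component supplies $n$ products. Roundy [1985] solves the relaxation in $O(n\log n)$ operations. In the band containing the warehouse, we try each of its fewer than $2^P$ order sets. Once this set is fixed, the retailers are independent, and we try every order set for each. In the other bands, the retailers are independent from the start. All band problems are thus solved exactly in $2^{O(P)}n$ operations.

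**Theorem 4.** *For one warehouse and $n$ retailers, a policy of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be found in $O(n\log n)+2^{2^{O(1/\varepsilon)}}n$ operations, counting square roots, logarithms and integer parts as single operations.*

**Two-Level Networks:**

By Theorem 2 and Roundy's guarantee, the best polynomial-time ratio for two-level networks lies between $1+\varepsilon_0$ and $1.0202$, unless P = NP. We can describe an algorithm that approaches this ratio without knowing its value.

Let $\Omega$ be a finite set, and let $\varphi:\Omega^k\to[0,C]$ be rational-valued. An *instance* $I$ of $\varphi$ is a probability distribution on $k$-tuples of variables. Its value $\mathrm{val}(I)$ is the minimum expectation of $\varphi$ over all assignments of elements of $\Omega$ to the variables. Let $\mathrm{sdp}(I)\le\mathrm{val}(I)$ be the value of its basic semidefinite relaxation, and let

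$$\Gamma(c)=\sup\{\mathrm{val}(I):\mathrm{sdp}(I)\le c\}.$$

We use the following results of Raghavendra [2008] and Raghavendra and Steurer [2009], respectively, stated here for minimization.

**Property 2.** *Let $\zeta>0$.*

*(a) Assume the Unique Games Conjecture of Khot [2002]. For each fixed instance $I$, it is NP-hard to distinguish instances of $\varphi$ with value at most $\mathrm{sdp}(I)+\zeta C$ from those with value at least $\mathrm{val}(I)-\zeta C$.*

*(b) Given $I$, a randomized algorithm finds with high probability an assignment of value at most $\Gamma(\mathrm{sdp}(I)+\zeta C)+\zeta C$. It runs in polynomial time for fixed $|\Omega|$, $k$, and $\zeta$.*

Consider the problem of band $b$ for a two-level network, with time measured in units of $\Delta_b$. Its objective has five types of terms:

1. the number of orders of a component;
2. the number of orders of a product;
3. $E[t-\pi_i(t)]$ for a component $i$;
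4. $E[t-\pi_j(t)]$ for a product $j$;
5. $E[t-\pi_i(\pi_j(t))]$ for a component $i$ and a product $j$.

Each term is at most $P$. Let $c_1,\dots,c_5$ be the total coefficients of the five types. Their sum $e_b$ is exactly the contribution of band $b$ to (8).

Let $\Omega$ consist of pairs of order sets. Each node is a variable. A component uses the first set of its pair, and a product uses the second. Define $\varphi$ on $\Omega^6$ as the sum of one term of each type, with coefficients $c_1,\dots,c_5$ and with separate arguments for each term. Then $\varphi\le C:=Pe_b$. Choose one term of each type independently, with probability proportional to its coefficient, using arbitrary arguments for an absent type. This expresses the band problem as an instance of $\varphi$ with value $Z_b^*$.

Conversely, every instance $I$ of $\varphi$ is the band problem of a two-level network with a single band and $\mathrm{Err}=e_b$. That network has one component and one product for each variable. Arbitrary route weights are realized by setting $h_i=1$ and $d_i=w_{(i)}$ for components, $d_j=1$ and $h_j=w_{(j)}$ for products, and $a_{ij}=w_{(i,j)}$. An arbitrarily small increase in the data ensures Assumption 1. By Lemma 7, the optimal cost of this network lies between $\mathrm{val}(I)-e_b$ and $\mathrm{val}(I)$, up to an arbitrarily small error.

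Now suppose that some polynomial-time algorithm returns a number in $[\mathrm{OPT},\alpha\,\mathrm{OPT}]$ for every two-level network. By Roundy's guarantee, we may take $\alpha\le2$. If some instance $I$ had $\mathrm{val}(I)>\alpha\,\mathrm{sdp}(I)+e_b$, this algorithm would solve the NP-hard problem in Property 2(a) for small $\zeta$. So, assuming the conjecture and P ≠ NP, we have $\Gamma(c)\le\alpha c+e_b$.

Property 2(b) with $\zeta=1/P$ then gives a solution of the band problem with

$$Z_b\le\alpha(Z_b^*+e_b)+2e_b.$$

We use these solutions in Figure 1, with $p=\lceil48/\varepsilon\rceil$. By Lemmas 7 and 8, the resulting policy costs at most

$$\alpha\,\mathrm{OPT}+(2\alpha+2)\,\mathrm{Err}\le(\alpha+\varepsilon)\,\mathrm{OPT}.$$

The algorithm does not depend on $\alpha$, which gives our last theorem.

**Theorem 5.** *For every $\varepsilon>0$, there is a randomized polynomial-time algorithm for two-level networks with the following property. Assume the Unique Games Conjecture and P ≠ NP. If any deterministic polynomial-time algorithm approximates OPT within a factor $\alpha$ on all two-level networks, then this algorithm finds, with high probability, a policy of cost at most $(\alpha+\varepsilon)\mathrm{OPT}$.*
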